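# Does a Fairness Screen Carry Over to the Next Cohort? A Sharp Welfare Inequality for Deferred Acceptance with Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness edit to a matching system is tested on one set of applicants and deployed on another. Under deferred acceptance, one applicant can change almost every assignment, so the test need not predict the deployment. We prove a comparison inequality that requires no structure in preferences. Suppose that applicants propose and have independent types, that opportunities have substitutable, size-monotone choice rules, and that each applicant has a loss in $[0,1]$ that is nondecreasing down her list. For $n<n'$, the total loss of a random cohort of size $n$ exceeds that of an independent cohort of size $n'$ by $y$ or more with probability at most
$$4\left(\frac{4nn'}{(n+n')^2}\right)^{y}.$$
The bound does not involve the number of opportunities, their capacities, or the list lengths. The base of the exponential is optimal. As a consequence, loss per applicant has expected fluctuation $O(N^{-1/3})$ on average over cohort sizes between $N/2$ and $N$. This rate is optimal, and the averaging cannot be dropped. In one-to-one markets with both sides sampled, an analogous inequality holds whichever side proposes. Finally, given an exchangeable validation set slightly larger than the deployment cohort, we obtain a screen whose PASS and KILL verdicts have a prescribed error probability at any edit strength.

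## 1. Introduction

Admissions and residency systems fix their scoring rules before the applicants arrive. A platform that edits its scores to reduce a group gap can run the edited mechanism on past applicants and measure the welfare cost. Its decision, however, concerns future applicants.

Singh and Prasad [1] propose such a screen for post-hoc linear edits. Their welfare theorems cover vertical markets, where each side agrees on a ranking of the other. None of their realistic markets is exactly vertical. A verdict on those markets rests on an empirical sweep, and markets with strongly idiosyncratic preferences are declared out of scope. They leave guarantees for such markets open.

The sweep is exact for the applicants on whom it is run. What is missing is a reason for its result to persist. For a classifier, the law of large numbers supplies that reason. For deferred acceptance, the usual proofs fail because the influence of one applicant can be as large as the whole market [2]. Arguments based on convergence of admission cutoffs are also unavailable when each opportunity has only a few seats.

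**Research question.** *With no restriction on preferences or on the number of opportunities, does the welfare measured on one cohort determine the welfare of the next, and to what accuracy?*

We compare cohorts of slightly different sizes. Randomly removing a few applicants stops the rejection chains that make the mechanism sensitive, whatever the preferences are.

**Contributions.**

- We prove an exponential inequality between two cohorts under applicant-proposing deferred acceptance. It assumes independent types, bounded monotone losses, and substitutable, size-monotone choice (Theorem 1).
- For one-to-one markets with both sides sampled, we extend the inequality to both extreme stable matchings and to the welfare of both sides (Theorem 2).
- Under the assumptions of Theorem 1, we prove a law of large numbers on average over any window of $w\le N/2$ cohort sizes ending at $N$. Its rate is $\min\{1,(N/w^2)^{1/3}\}$ (Theorem 3).
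- For exchangeable applicants, we give a screen with finite-sample error control. The guarantee covers linear edits fitted to the validation data (Theorem 4).
- We show that the base in Theorem 1 and the rate in Theorem 3 are optimal (Theorem 5).

Earlier work is reviewed in Section 2. Section 3 contains the model and the guarantees, and Section 4 gives the matching lower bounds. Sections 5 and 6 discuss scope and open questions. All proofs appear in the supplementary material that follows them.

## 2. Related work

Table 1 lists the restrictions under which aggregate matching outcomes have been controlled.

**Table 1.** Representative guarantees.

| Approach | Restriction on rankings | Opportunities | Conclusion |
|---|---|---|---|
| Singh and Prasad [1] | Vertical | One-to-one | Cost of an edit within one cohort |
| Azevedo and Leshno [3] | Unique stable matching in the limit | Fixed number | Convergence |
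| Menzel [4] | Independent shocks with Gumbel-type tails | One-to-one | Convergence |
| Schwartz and Song [5] | Opportunities nearly agree | Many-to-one | Concentration at every size |
| **This work** | **None** | **Any number** | **Welfare comparison at all sizes, concentration at most sizes** |

**Laws of large numbers:** The closest result is the concentration inequality of Schwartz and Song [5] for empirical matching probabilities. Their law of large numbers requires the idiosyncratic part of the opportunities' rankings to vanish as the market grows. We need no such condition. In exchange, we treat welfare-type statistics and allow exceptional market sizes, which Theorem 5 shows to be unavoidable. Arnosti [6] develops a continuum model for small capacities and supports its accuracy in that regime numerically.

**Rejection chains:** Running deferred acceptance one applicant at a time is due to McVitie and Wilson [7]. Immorlica and Mahdian [8] and Kojima and Pathak [9] control the resulting chains by showing that, under random short lists, a chain soon reaches a vacancy. Lemma 2 follows this idea but stops chains by the sampling itself. Our conditions on choice rules are those of Hatfield and Milgrom [10], and Lemma 1 is a standard consequence of them. Our lower bounds use a simple form of the sensitivity to imbalance found by Ashlagi, Kanoria, and Leshno [2].

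**Concentration methods:** We replace the loss by its largest Lipschitz minorant and then argue one coordinate at a time. This is in the tradition of the infimum-convolution inequalities of Maurey [11]. Comparing two nearby sampling rates is the sprinkling device of random graph theory. Uniformity over edits uses the symmetrization of Vapnik and Chervonenkis [12]. The new step is that random thinning bounds the loss of deferred acceptance by its Lipschitz minorant in every market.

## 3. Methodology

### 3.1 Problem formulation

#### 3.1.1 Markets

Let $\mathcal B$ be a finite set of opportunities. Each applicant $a$ has a strictly ordered list of acceptable opportunities, followed by the outside option $\varnothing$. We write $\succeq_a$ for this order. Each opportunity $b$ has a choice rule that selects a subset $C_b(X)$ from every finite set $X$ of applicants.

**Assumption 1 (Substitutable, size-monotone choice).** If $X\subseteq X'$, then $C_b(X')\cap X\subseteq C_b(X)$ and $|C_b(X)|\le|C_b(X')|$.

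Selecting the highest-scoring applicants up to a capacity satisfies this assumption. The scores may come from any encoder, before or after any edit.

A *position vector* $x$ on a set $S$ of applicants gives each $a\in S$ an entry $x_a$ of her list, possibly $\varnothing$. The applicants who have reached $b$ are
$$X_b(x)=\{a\in S: b\text{ is on the list of }a\text{ and }b\succeq_a x_a\}.$$
The vector is *admissible* if $x_a=b\in\mathcal B$ implies $a\in C_b(X_b(x))$. Applicant-proposing deferred acceptance starts everyone at the top of her list. While some applicant violates admissibility, it moves her down one entry. We denote its output by $\mu_S$.

#### 3.1.2 Welfare

**Assumption 2 (Bounded monotone loss).** Each applicant has a loss function $\ell_a$ with values in $[0,1]$ that is nondecreasing down her list, including at $\varnothing$.

The total loss of $S$ is
$$L(S)=\sum_{a\in S}\ell_a(\mu_S(a)).$$
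Examples include forgone utility, the number of unmatched applicants, and the number who miss their first three choices. Each can be restricted to a protected group. The number of group members assigned to a given opportunity is a difference of two total losses.

#### 3.1.3 Cohorts

An applicant's *type* comprises her list, her loss function, and all attributes used by the choice rules. Types are almost surely distinct, which can be arranged by appending a lottery number. All functions of types are assumed measurable.

**Assumption 3 (Independent types).** There is a pool of $M$ independent random types, not necessarily identically distributed. The cohort $S_n$ is a uniformly random $n$-element subset of the pool.

This covers independent draws from any distribution, as well as sampling without replacement from any fixed roster. Preferences and scores may be arbitrarily dependent within a type.

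### 3.2 Theoretical analysis

#### 3.2.1 Rejection chains under thinning

**Lemma 1 (Best admissible positions).** Under Assumptions 1 and 2, $\mu_S(a)\succeq_a x_a$ for every admissible $x$ on $S$ and every $a\in S$. Moreover, $S\subseteq T$ implies $L(S)\le L(T)$.

Adding a set $K$ of applicants can increase the loss by far more than $|K|$. The next lemma shows that random thinning removes this excess.

**Lemma 2 (Thinning stops chains).** Suppose Assumptions 1 and 2 hold. Let $K\subseteq T$ be fixed finite sets of applicants. Let $T^\rho$ keep each member of $T$ independently with probability $\rho\in(0,1)$. For $1\le z<1/\rho$,
$$\mathbb E\,z^{L(T^\rho)}\le z^{L(T\setminus K)}\left(\frac{1-\rho}{1-\rho z}\right)^{|K|}.\tag{1}$$

The remaining ingredient concerns product measures only.

**Lemma 3 (Two sampling rates).** Let $t_1,\dots,t_M$ be independent random types, and let $G$ be a real function on finite sets of types. Let $T$ and $T'$ include each $t_i$ independently, with probabilities $p_i$ and $p_i'$ respectively. Suppose that for each $i$ there is $\Lambda_i>1$ for which one of the following holds:

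- Adding $t_i$ always changes $G$ by an amount in $[0,\log\Lambda_i]$, and $p_i'=\Lambda_ip_i$.
- Adding $t_i$ always changes $G$ by an amount in $[-\log\Lambda_i,0]$, and $p_i=\Lambda_ip_i'$.

Then $\mathbb E\,e^{G(T)}\cdot\mathbb E\,e^{-G(T')}\le1$.

#### 3.2.2 The two-cohort inequality

For $R>1$, put
$$z_R=\frac{(1+R)^2}{4R}>1.$$

**Theorem 1 (Two-cohort inequality).** Suppose Assumptions 1–3 hold. Let $1\le n<n'\le M$ and $z=z_{n'/n}=(n+n')^2/(4nn')$. Then
$$\mathbb E\,z^{L(S_n)}\cdot\mathbb E\,z^{-L(S_{n'})}\le4.\tag{2}$$
Consequently, for every $y\ge0$,
$$\Pr\bigl(L(S_n)\ge L(S_{n'})+y\bigr)\le
\begin{cases}4z^{-y}&\text{if the cohorts are independent},\\ 2z^{-y/2}&\text{under any coupling}.\end{cases}\tag{3}$$

For $n'=n+k$, we have
$$\log z=-\log\Bigl(1-\frac{k^2}{(n+n')^2}\Bigr)\ge\frac{k^2}{(n+n')^2}.\tag{4}$$
With $y=k$, the first bound in (3) is therefore at most $4\exp(-k^3/(2n+k)^2)$. A margin of order $n^{2/3}$, in both cohort size and total loss, absorbs the effect of replacing every applicant.

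#### 3.2.3 Sampling both sides

Consider now a one-to-one market in which each side is sampled from a finite pool. All types are independent, and each includes its pool index. An agent's utility for a partner is an arbitrary function of their two types. Being unmatched has utility zero, partners of negative utility are unacceptable, and ties are broken by index. Each agent's type specifies her loss as a nonincreasing $[0,1]$-valued function of her utility. Independent pair-specific shocks are allowed, since they can be stored in the applicant's type.

**Theorem 2 (Both sides sampled).** In this model, fix which side proposes. Let $F$ be either the applicants' total loss or the negative of the opportunities' total loss. Write $F(n,m)$ for its value on independent uniform samples of $n$ applicants and $m$ opportunities. If $R>1$, $n'\ge Rn$, and $m\ge Rm'$, with all sample sizes positive and within the pools, then
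$$\mathbb E\,z_R^{F(n,m)}\cdot\mathbb E\,z_R^{-F(n',m')}\le16.$$

#### 3.2.4 A law of large numbers

We return to fixed opportunities and proposing applicants. Let $\Phi(n)=\mathbb E\,L(S_n)$, and define
$$\varepsilon(N,w)=\min\{1,(N/w^2)^{1/3}\}.$$

**Theorem 3 (Concentration at most sizes).** Suppose Assumptions 1–3 hold. For integers $1\le k<n\le M$,
$$\mathbb E|L(S_n)-\Phi(n)|\le2\bigl(\Phi(n)-\Phi(n-k)\bigr)+20\,n^2/k^2.\tag{5}$$
For integers $N\le M$ and $1\le w\le N/2$,
$$\frac1w\sum_{N-w<n\le N}\mathbb E|L(S_n)-\Phi(n)|\le24\,N\varepsilon(N,w).\tag{6}$$

By (5), fluctuations much larger than $n^{2/3}$ occur only where expected loss rises steeply with cohort size. Since $\Phi$ is nondecreasing and $\Phi(n)\le n$, it cannot be steep at many sizes. Any window much wider than $\sqrt N$ therefore yields a law of large numbers. A window of width proportional to $N$ yields the rate $N^{-1/3}$ per applicant.

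### 3.3 The deployment screening rule

Let $\mathcal E$ be a class of edits containing the unedited system $0$. Each edit supplies choice rules satisfying Assumption 1 and leaves lists and losses unchanged. Let $\Pi(N)$ bound the number of distinct profiles of choice rules that $\mathcal E$ induces on any set of at most $N$ applicants.

A finite menu has $\Pi(N)\le|\mathcal E|$. Suppose instead that opportunities fill their capacities by the scores $\langle Ax_a,x_b\rangle$, with ties broken by lottery number, where $x_a,x_b\in\mathbb R^d$ are representations and $A$ ranges over all $d\times d$ matrices. Then we may take
$$\Pi(N)=(|\mathcal B|N^2)^{d^2}.\tag{7}$$
This class contains the projector of [1] for every erased direction and every strength.

Fix $J$ losses satisfying Assumption 2, and let $L_{e,j}$ be the $j$th total loss under edit $e$. A *target* is any set $\mathcal T\subseteq\mathbb R^{2J}$ of acceptable values for $(L_{0,j},L_{e,j})_{j\le J}$.

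Gap-closure and surplus-retention targets have this form, with each applicant's own utility $u\in[0,1]$ in place of the common quality used in [1]. Group sizes, group utility totals, and the random-matching baseline are linear combinations of total losses. So is total true utility if it is bounded and uniformly Lipschitz in $u$, because such a function is a difference of two bounded monotone functions of $u$.

**Definition 1 (Two-size screening rule).** The deployment cohort will have $n$ applicants. A validation list has $n+k$ applicants, where $1\le k<n$, and $V_i$ denotes its first $i$ members.

- **(S1) Sweep.** Run the unedited system and each tested edit on $V_{n-k}$ and $V_{n+k}$.
- **(S2) Intervals.** Set $I_{e,j}=[\,L_{e,j}(V_{n-k})-k,\ L_{e,j}(V_{n+k})+k\,]$ and $Q_e=\prod_j(I_{0,j}\times I_{e,j})$.
- **(S3) Verdict.** Return PASS with edit $e$ if $Q_e\subseteq\mathcal T$. Return KILL if $Q_e\cap\mathcal T$ is empty for every tested edit. Otherwise return OUT-OF-SCOPE.

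**Theorem 4 (Validity on the next cohort).** Suppose the validation applicants and the deployment cohort $S$ are jointly exchangeable. Let $\alpha\in(0,1)$, and suppose $k<n$ satisfies
$$k^3\ge18\,n^2\log\bigl(4J\,\Pi(3n)/\alpha\bigr).$$

**(a)** With probability at least $1-\alpha$, we have $L_{e,j}(S)\in I_{e,j}$ for all $e\in\mathcal E$ and all $j$. On this event, a passed edit meets the target on $S$, and KILL implies that no tested edit does. The tested edits may be chosen from $\mathcal E$ using the data in any way.

**(b)** Fix $e$, $j$, an integer $N>2k$, and any validation list of length $N+k$. The length of $I_{e,j}$, averaged over deployment sizes in $(N/2,N]$, is at most $8k$.

The rule needs no verticality test. It abstains only when the intervals are too wide to decide the target.

## 4. Worst-case evaluation

### 4.1 A market near balance

A *block of capacity $c$* has two opportunities $b$ and $b'$, each with $c$ seats, and two kinds of applicant. The first kind lists $b$ and then $b'$, and the second lists them in the opposite order. Each opportunity prefers the kind that lists it second and breaks ties by lottery number. The loss is $0$ at an applicant's first choice and $1$ elsewhere. Splitting each opportunity into consecutively listed seats makes the block a one-to-one market.

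**Lemma 4 (Collapse).** If each kind has at most $c$ members, the loss of the block is zero. If each kind has more than $c$ members, every applicant in the block has loss $1$.

### 4.2 Optimality

**Theorem 5 (Optimal base and rate).**

**(a)** Fix a rational $R>1$ and an even integer $y\ge2$. For all sufficiently large $n$ with $n'=Rn$ an integer, there is a one-to-one market with i.i.d. applicants whose independent cohorts satisfy
$$\Pr\bigl(L(S_n)\ge L(S_{n'})+y\bigr)\ge\frac{z_R^{-y}}{20(1+R)^2y^2}.$$

**(b)** There is $\kappa>0$ such that the following holds for all sufficiently large $N$ and all integers $1\le w\le N/2$. In some one-to-one market with i.i.d. applicants, for every $n\in(N-w,N]$, every fixed interval of length at most $\kappa N\varepsilon(N,w)$ misses $L(S_n)$ with probability at least $1/6$.

Part (a) shows that $z_R$ cannot be increased in (2). Part (b) matches (6) up to a constant for every window width. With $w=1$, it rules out a law of large numbers that holds uniformly over markets at a prescribed size. With $w=\lfloor N/2\rfloor$, it shows that intervals of expected length $\Omega(N^{2/3})$ are necessary for $90\%$ coverage of an independent cohort, even when the type distribution is known.

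### 4.3 The role of the mechanism

**Proposition 1 (Two failures).** Suppose either that size monotonicity is dropped from Assumption 1, or that the opportunities are fixed and propose. In each case there are fixed rosters of arbitrarily large size $M$ for which
$$\mathbb E|L(S_n)-\mathbb EL(S_n)|=\Omega(M)$$
uniformly over $n\in[M/4,3M/4]$.

Theorems 1 and 2 both sample the proposing side. Proposition 1 shows that sampling only the receiving side is not enough under Assumption 3.

## 5. Discussion

### 5.1 Interpretation of the scope test

The screen of [1] excludes a market when its opportunities disagree too much about applicants. For the purpose of carrying a measured verdict to a new cohort, Theorem 4 shows that disagreement is not an obstacle in itself. The relevant diagnostic is the response of welfare to a small change in cohort size. It can be measured for any encoder, including the trained architectures that the discordance test excludes.

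### 5.2 Scope and limitations

The results certify a measured cost. They do not bound that cost in advance as a function of edit strength. The statistics must be built from bounded losses that are monotone along preference lists, so arbitrary functions of the matched pairs are not covered at the stated rate. Complementarities, such as couples, are outside the model.

The screen requires exchangeability, known losses on the validation set, and $k$ additional applicants. Its margins are designed for large systems. With $J\Pi=100$ and $\alpha=0.05$, the ratio $k/n$ is about $0.055$ at $n=10^6$ and about $0.74$ at $n=400$.

## 6. Conclusion and future work

Under Assumptions 1–3, welfare under applicant-proposing deferred acceptance obeys a two-cohort inequality with an optimal base, whatever the preferences and the number of opportunities. Averaged over sizes in $(N/2,N]$, its worst-case fluctuation per applicant is $\Theta(N^{-1/3})$. The inequality supports a fairness screen with controlled error in non-vertical markets.

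Two questions remain. The first is whether closing random seats can replace the additional validation applicants. The second is whether a law of large numbers holds when fixed opportunities propose to i.i.d. applicants, a case that Proposition 1 does not settle.

## Supplementary material: proofs

### S.1 Proof of Lemma 1

Let $x$ be admissible, and let $v$ be the current vector of the algorithm. Initially $v_a\succeq_a x_a$ for all $a$. While this holds, $X_b(v)\subseteq X_b(x)$ for every $b$. If $v_a=x_a=b\in\mathcal B$, then
$$a\in C_b(X_b(x))\cap X_b(v)\subseteq C_b(X_b(v)),$$
so $a$ is not moved. Hence no applicant passes $x_a$. In particular, the output does not depend on the order of moves.

If $S\subseteq T$, substitutability makes the restriction of $\mu_T$ to $S$ admissible. Losses are monotone and nonnegative, so $L(S)\le L(T)$. ∎

### S.2 Proof of Lemma 2

Give each member of $T$ an unread coin that says whether she is kept. Run deferred acceptance on $T\setminus K$ without reading any coins. Let $P_b$ be the set of all applicants who have applied to $b$. By substitutability, an applicant rejected once remains unchosen as $P_b$ grows. The applicants seated at $b$ are therefore exactly $C_b(P_b)$.

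Now start one chain for each member of $K$ in turn, with that member *active*. A chain proceeds as follows.

1. If the active applicant's coin is unread, read it. If she is not kept, she retires and the chain ends.
2. Otherwise she moves to the next entry of her list, starting at the top if she has just entered. If that entry is $\varnothing$, she stays there and the chain ends.
3. If the entry is $b$, add her to $P_b$ and seat the new set $C_b(P_b)$. If someone is rejected, that applicant becomes active and we return to step 1. Otherwise the chain ends.

Step 3 rejects at most one applicant. Indeed, Assumption 1 gives $C_b(P\cup\{a\})\subseteq C_b(P)\cup\{a\}$ and $|C_b(P\cup\{a\})|\ge|C_b(P)|$. No application is repeated, so all chains end.

At the end, every kept applicant has a position. Let $x$ be the resulting vector on $T^\rho$. We have $X_b(x)\subseteq P_b$, and each applicant seated at $b$ belongs to $C_b(P_b)$. Substitutability shows that $x$ is admissible.

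Let $Y$ count the applicants whose coins were read and who were kept. Every other kept applicant lies in $T\setminus K$ and has her original position. Lemma 1 and Assumption 2 give
$$L(T^\rho)\le\sum_{a\in T^\rho}\ell_a(x_a)\le L(T\setminus K)+Y.\tag{8}$$

The next coin to be read is determined by the earlier readings. The readings therefore form an initial segment of an i.i.d. sequence. Each reading of "not kept" ends one of the $|K|$ chains, so no coin is read after the $|K|$th such reading. Thus $Y$ is stochastically dominated by a sum of $|K|$ independent variables with law $\Pr(j)=(1-\rho)\rho^j$ for $j\ge0$. Each has generating function $(1-\rho)/(1-\rho z)$, which proves (1). ∎

### S.3 Proof of Lemma 3

We use induction on $M$, the case $M=0$ being an equality. Replacing $G$ by $-G$ and exchanging $T$ with $T'$ preserves the statement. We may therefore assume that index $M$ satisfies the first alternative. Write $\Lambda=\Lambda_M$ and
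$$r=p_M\frac{\Lambda-1}{\log\Lambda}=p_M'\frac{1-\Lambda^{-1}}{\log\Lambda}\in[0,1].$$

For a fixed set $U$ of earlier types, let $D=G(U\cup\{t_M\})-G(U)\in[0,\log\Lambda]$. Define $\bar G(U)=G(U)+r\,\mathbb ED$, where the expectation is over $t_M$. Convexity of $e^D-1$ and concavity of $1-e^{-D}$ give
$$1+p_M\,\mathbb E(e^D-1)\le1+r\,\mathbb ED\le e^{r\mathbb ED},$$
$$1-p_M'\,\mathbb E(1-e^{-D})\le1-r\,\mathbb ED\le e^{-r\mathbb ED}.$$
Integrating out the last coordinate therefore yields
$$\mathbb E\,e^{G(T)}\le\mathbb E\,e^{\bar G(T\setminus\{t_M\})},\qquad \mathbb E\,e^{-G(T')}\le\mathbb E\,e^{-\bar G(T'\setminus\{t_M\})}.$$

The function $\bar G$ is an average of $G(\cdot)$ and the functions $G(\cdot\cup\{t\})$. It satisfies the same increment bounds in the first $M-1$ coordinates, so the induction hypothesis applies. ∎

### S.4 Proof of Theorem 1

Put $R=n'/n$, $p=n/M$, and $p'=Rp\le1$. Let $T_q$ include each pool member independently with probability $q$. Choose
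$$\rho=\frac2{1+R},\qquad\Lambda=\frac{2R}{1+R}.$$
With $z=z_R$, these satisfy
$$\rho z=\frac1\Lambda<1,\qquad\frac{1-\rho}{1-\rho z}=\Lambda,\qquad\Lambda\cdot\frac p\rho=p'.$$
Define
$$G(T)=\min_{K\subseteq T}\bigl\{L(T\setminus K)\log z+|K|\log\Lambda\bigr\}.\tag{9}$$

Taking $K$ empty gives $G\le L\log z$. Adding an applicant increases $G$ by at most $\log\Lambda$, since she can be put in $K$. It cannot decrease $G$: if $K$ is optimal for $T\cup\{a\}$, then $K\setminus\{a\}$ costs no more for $T$, by Lemma 1.

The set $T_p$ has the law of a $\rho$-thinning of $T_{p/\rho}$. Condition on $T_{p/\rho}$ and apply Lemma 2 with a minimizer of (9). This gives
$$\mathbb E\,z^{L(T_p)}\le\mathbb E\,e^{G(T_{p/\rho})}.$$
Also $z^{-L}\le e^{-G}$. Lemma 3, at the rates $p/\rho$ and $p'$, now yields
$$\mathbb E\,z^{L(T_p)}\cdot\mathbb E\,z^{-L(T_{p'})}\le1.\tag{10}$$

Conditional on having size $j$, the set $T_q$ is distributed as $S_j$. By Lemma 1, $L(S_j)$ is stochastically nondecreasing in $j$. A binomial variable with integer mean has that mean as a median [13]. Hence $\Pr(|T_p|\ge n)\ge1/2$ and $\Pr(|T_{p'}|\le n')\ge1/2$. It follows that
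$$\mathbb E\,z^{L(S_n)}\le2\,\mathbb E\,z^{L(T_p)},\qquad\mathbb E\,z^{-L(S_{n'})}\le2\,\mathbb E\,z^{-L(T_{p'})}.$$
Together with (10), this proves (2).

For independent cohorts, Markov's inequality gives the first bound in (3). Under any coupling, Cauchy–Schwarz gives $\mathbb E\,z^{(L(S_n)-L(S_{n'}))/2}\le2$, and Markov's inequality gives the second. ∎

### S.5 Proof of Theorem 2

The statement is unchanged if we exchange the two sides, exchange the two samples, and negate $F$. We may therefore assume that applicants propose. Write $F(T,O)$ for the value with applicant set $T$ and opportunity set $O$.

We use two classical facts about one-to-one markets with strict preferences [14, Chapter 2].

1. The applicant-optimal stable matching is the worst stable matching for every opportunity.
2. At this matching, adding an agent weakly harms every incumbent on her side and weakly helps everyone on the other side.

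Thus deferred acceptance minimizes either choice of $F$ among stable matchings. Moreover, $F(T,O)$ is nondecreasing in $T$ and nonincreasing in $O$.

*Lemma 2 holds for $F(\cdot,O)$.* Only the opportunities' loss needs an argument. In the process of Section S.2, the final assignment is stable for the applicants who did not retire. Indeed, each $b$ holds its best acceptable member of $P_b$, and $P_b$ contains every such applicant who prefers $b$ to her position.

An opportunity whose partner changed now holds an applicant counted by $Y$. The final assignment therefore has value at most $F(T\setminus K,O)+Y$. Passing to the applicant-optimal stable matching, and then to the smaller applicant set $T^\rho$, cannot increase the value. This proves (8), and hence (1), for $F$.

*The minorant has bounded increments on both sides.* Take $\rho$, $\Lambda$, and $z$ as in Section S.4, and define $G(T,O)$ by (9) with $F(\cdot,O)$ in place of $L$. Its applicant increments lie in $[0,\log\Lambda]$, and it is nonincreasing in $O$.

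Let $K$ be optimal for $(T,O\cup\{b\})$. Remove $b$ and its partner, if any, from the corresponding matching. The remaining matching is stable in the remaining market, and its value rises by at most $1$. Adding the partner to $K$ shows that
$$G(T,O)-G(T,O\cup\{b\})\le\log(z\Lambda)=\log\frac{1+R}2\le\log R.$$

*Conclusion.* Let $p$ be $n$ divided by the size of the applicant pool, and let $q$ be $m'$ divided by the size of the opportunity pool. Use subscripts for independent sampling at a given rate. Apply Lemma 3 with $\Lambda_i=\Lambda$ for applicants and $\Lambda_i=R$ for opportunities. As in (10),
$$\mathbb E\,z^{F(T_p,O_{Rq})}\cdot\mathbb E\,z^{-F(T_{Rp},O_q)}\le1.$$

With probability at least $1/4$, the first sample has at least $n$ applicants and at most $m$ opportunities. With probability at least $1/4$, the second has at most $n'$ applicants and at least $m'$ opportunities. By monotonicity, passing to fixed sizes costs a factor of at most $16$. ∎

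### S.6 Proof of Theorem 3

Order the pool uniformly at random, so that $L_j=L(S_j)$ is nondecreasing in $j$. Let $L_n'$ be an independent copy of $L_n$. Jensen's inequality and symmetry give
$$\mathbb E|L_n-\Phi(n)|\le2\,\mathbb E(L_n-L_n')_+\le2\bigl(\Phi(n)-\Phi(n-k)\bigr)+2\,\mathbb E(L_{n-k}-L_n')_+.$$
Apply (3) and (4) to the sizes $n-k$ and $n$. Then
$$\mathbb E(L_{n-k}-L_n')_+\le\int_0^\infty\min\{1,4z^{-y}\}\,dy=\frac{1+\log4}{\log z}\le\frac{10n^2}{k^2}.$$
This proves (5).

If $w\le\sqrt N$, then (6) is trivial. Otherwise take $k=\lceil(Nw)^{1/3}\rceil$. We have $k\le w$, so $k<n$ throughout the window. Each increment of $\Phi$ appears at most $k$ times in $\sum_n(\Phi(n)-\Phi(n-k))$. That sum is therefore at most $kN$. Averaging (5) gives
$$\frac{2kN}w+\frac{20N^2}{k^2}\le(4+20)\,N\Bigl(\frac N{w^2}\Bigr)^{1/3}.\qquad∎$$

### S.7 Proof of Theorem 4 and of (7)

Condition on the unordered set of all $2n+k$ applicants. It is a fixed roster, so it satisfies Assumption 3. By exchangeability, $S$, $V_{n-k}$, and $V_{n+k}$ are uniform subsets of their respective sizes.

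Fix $e$ and $j$. Apply the second bound in (3), with $y=k$, to the pairs $(V_{n-k},S)$ and $(S,V_{n+k})$. In each case the two sizes sum to at most $3n$. By (4),
$$\Pr\bigl(L_{e,j}(S)\notin I_{e,j}\bigr)\le4\exp\bigl(-k^3/(18n^2)\bigr).$$
The class induces at most $\Pi(3n)$ profiles on the roster. A union bound over these profiles and the $J$ losses proves (a).

For (b), monotonicity and telescoping give
$$\sum_{N/2<n\le N}\bigl(L_{e,j}(V_{n+k})-L_{e,j}(V_{n-k})\bigr)\le2k(N+k)\le3kN.$$
There are at least $N/2$ terms, and the two margins add $2k$ to each length. The average is at most $8k$.

For (7), the rankings are determined by the signs of at most $H=|\mathcal B|\binom N2$ linear forms in the $d^2$ entries of $A$. An arrangement of $H$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Hi$ faces. This follows by induction, since a new hyperplane adds at most twice the number of faces induced on it. Finally, the sum is at most $(1+2H)^D\le(|\mathcal B|N^2)^D$. ∎

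### S.8 Proof of Lemma 4

If both counts are at most $c$, nobody is rejected by her first choice.

Suppose both exceed $c$. Someone is then unmatched, and by symmetry we may assume she is of the first kind. Stability forces $b'$ to be filled by the first kind. The second kind has more than $c$ members and can use only $b$, so one of them is also unmatched. Stability then forces $b$ to be filled by the second kind. Nobody receives her first choice. ∎

### S.9 Proof of Theorem 5

Call an applicant *idle* if she has an empty list and zero loss.

**(a)** Use one block of capacity $c=y/2$. Each kind has probability $2c/(n+n')$, and all other applicants are idle. As $n\to\infty$, the four counts in the two cohorts converge to independent Poisson variables. Their means are $\lambda=2c/(1+R)$ in the first cohort and $\lambda'=R\lambda$ in the second. Note that $\lambda+\lambda'=2c$ and $\lambda\lambda'=c^2/z_R$.

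Consider the event that both counts equal $c+1$ in the first cohort and both equal $c$ in the second. By Lemma 4, the losses then differ by $y+2$. The probability of this event tends to
$$\left[\frac{e^{-\lambda}\lambda^{c+1}}{(c+1)!}\cdot\frac{e^{-\lambda'}\lambda'^{\,c}}{c!}\right]^2=z_R^{-y}\left(\frac{\lambda}{c+1}\right)^2\left(\frac{e^{-c}c^c}{c!}\right)^4\ge\frac{4\,z_R^{-y}}{e^4(1+R)^2y^2}.$$
Here we used $c!\le e\,c^{c+1/2}e^{-c}$ and $\lambda/(c+1)\ge1/(1+R)$. Since $4/e^4>1/20$, the claim follows.

**(b)** We first record a consequence of the central limit theorem. There is $\beta\in(0,1)$ with the following property. Let $X$ and $X'$ be two cell counts in $r$ multinomial trials, each cell having probability $\pi$. If
$$\pi\le\beta,\qquad c\ge1/\beta,\qquad|r\pi-c|\le\beta\sqrt c,\tag{11}$$
then $\Pr(X,X'\le c)\ge1/5$ and $\Pr(X,X'>c)\ge1/5$. Indeed, along any sequence satisfying (11) with $\beta\to0$, the pair $(X-c,X'-c)/\sqrt c$ converges to two independent standard normal variables. Both probabilities then tend to $1/4$.

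*Construction.* Put $\varepsilon=\varepsilon(N,w)$ and
$$\kappa=\frac{\beta^2}{100},\qquad c=\lfloor\kappa N\varepsilon\rfloor,\qquad\Delta=\frac{\beta N}{4\sqrt c}.$$
Since $N\varepsilon\ge N^{2/3}$, for large $N$ we have $c\ge1/\beta$ and $2c\ge\kappa N\varepsilon$.

Choose $H=\lceil w/\Delta\rceil$ real points $n_1,\dots,n_H\in[N-w,N]$ so that every size in the window is within $\Delta$ of one of them. Use $H$ disjoint blocks of capacity $c$. Each kind in block $h$ has probability $\pi_h=c/n_h\le2c/N$. Since $w\varepsilon^{3/2}\le\sqrt N$, the total probability used is at most
$$\frac{4cH}N\le\frac{4c}N+\frac{16wc^{3/2}}{\beta N^2}\le4\kappa+\frac{16\kappa^{3/2}}\beta<\frac12.$$
All other applicants are idle.

*Fluctuation.* Fix $n$ in the window, and choose $h$ with $|n-n_h|\le\Delta$. Condition on the applicants in all other blocks, which fixes their total loss $f$. Let $r$ be the number of remaining applicants.

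Before conditioning, $r$ is binomial with $n$ trials and some success probability $\nu\ge1/2$. After conditioning, the two counts in block $h$ are multinomial with $r$ trials and cell probability $\pi=\pi_h/\nu\le4c/N\le\beta$. Moreover,
$$|\mathbb E(r\pi)-c|=\frac{c\,|n-n_h|}{n_h}\le\frac{\beta\sqrt c}2,\qquad\operatorname{Var}(r\pi)\le\frac{\pi^2N}4\le4\kappa c.$$
By Chebyshev's inequality, (11) holds with probability at least $1-16\kappa/\beta^2>5/6$.

When it holds, Lemma 4 shows that each of the events $L(S_n)=f$ and $L(S_n)>f+2c$ has conditional probability at least $1/5$. An interval of length at most $2c$ misses $L(S_n)$ throughout one of these events. It therefore misses $L(S_n)$ with probability at least $1/6$. ∎

### S.10 Proof of Proposition 1

Both rosters contain a distinguished applicant $*$. The loss is $0$ at a first choice and $1$ elsewhere.

*Without size monotonicity.* Everyone lists a single opportunity. It chooses only $*$ if she applies, and otherwise chooses everyone. This rule is substitutable, and $L(S_n)=(n-1)\mathbf 1\{*\in S_n\}$.

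*With opportunities proposing.* Let $M=2h+1$. There are unit-capacity opportunities $b_0$ and $b_i,b_i'$ for $1\le i\le h$. The lists are
$$*:\ b_0,\qquad a_i:\ b_i,\,b_0,\,b_i',\qquad a_i':\ b_i',\,b_i.$$
Every opportunity finds all applicants acceptable. Opportunity $b_0$ ranks $*$ first, $b_i$ prefers $a_i'$ to $a_i$, and $b_i'$ prefers $a_i$ to $a_i'$.

Suppose $*$ is absent, and consider any stable matching. If a present $a_i$ is not at $b_i$, then $a_i'$ is at $b_i$, which forces $a_i$ to be at $b_i'$. Thus no applicant is at $b_0$. An applicant $a_i$ at $b_i'$ would then block with $b_0$. Hence everyone receives her first choice, and the loss is zero.

Suppose $*$ is present, and assign her to $b_0$. For each pair with both members present, assign $a_i$ to $b_i'$ and $a_i'$ to $b_i$. Give all others their first choices. This matching is stable. The opportunity-optimal stable matching is weakly worse for every applicant, so its loss is at least twice the number of complete pairs. Therefore
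$$\mathbb EL(S_n)\ge2h\,\frac{n(n-1)(n-2)}{M(M-1)(M-2)}.$$

In both examples, for $n\in[M/4,3M/4]$, the expected loss is $\Omega(M)$ while the loss is zero with probability at least $1/4$. ∎
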